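\documentclass[a4paper]{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate{label=(\roman*)}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\integers}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\gL}{\mathrm{L}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\ada}[1]{\emph{(#1).}}
\DeclareMathOperator{\res}{res}

\title{Equivalent norms and saturation in interpolation spaces of reproducing kernel Hilbert spaces}
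\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
Bitzer and Steinwart equipped the interpolation spaces $[\gL^2,H]_{\theta,r}$ of a reproducing kernel Hilbert space $H$ with an equivalent spectral norm and identified them with Banach spaces of functions. We determine how much additional smoothness of a target they can exploit as hypothesis spaces, if the norm may be replaced by an equivalent one. Let $H$ be a Sobolev space of order $s$ in dimension $d$, let $\theta s>d/2$ and $r<\infty$. For every $p$-uniformly smooth equivalent norm and every non-zero target, minimal norm interpolation on most shifted grids converges with at most $p/(p-1)$ times the standard order. For $1<p\leq\min\{2,r\}$, we construct such norms, arbitrarily close to the spectral norm, that reach every smaller order. The construction also yields an almost isometric renorming of $H$ itself that does not saturate at all. Additionally, we obtain the same threshold for the in-sample error of regularised least squares with Gaussian noise, for general kernels with polynomial eigenvalue decay and an embedding property.
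\end{abstract}

\section{Introduction}

Kernel methods select, among the functions that fit the data, one of small norm in a reproducing kernel Hilbert space (RKHS) $H$. If the target is smoother than a generic element of $H$, they converge faster than the worst case over $H$ suggests, but only up to a point. The order of kernel interpolation can be doubled \cite{Schaback,SK,KSW}, and it cannot be improved further \cite{Wenzel,LPW}. Kernel ridge regression saturates at the same smoothness \cite{LZL}.

Bitzer and Steinwart \cite{BS} recently studied the real interpolation spaces
\begin{align}\label{eq:space}
	[\gL^2(\nu),H]_{\theta,r}
\end{align}
for general fine indexes $r$. They found an equivalent norm in terms of the spectrum of the integral operator, and they gave conditions under which point evaluations are continuous. In their error estimates \cite[Proposition 4.2]{BS}, the algorithms are still linear and built from $H$, and the fine index has no influence on the order. However, their results allow us to use \eqref{eq:space} itself as a hypothesis space. Since this space comes with several equivalent norms, and each norm defines a different algorithm, the following questions arise:
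\begin{itemize}
	\item Which orders of convergence can be reached with some equivalent norm on \eqref{eq:space}?
	\item Which property of the norm limits the order?
	\item Do the two norms shown to be equivalent in \cite{BS} lead to the same order?
\end{itemize}
We answer these questions for $r<\infty$ and Sobolev kernels of order $s$ on $d$-dimensional domains with $\theta s>d/2$. Here the standard order of minimal norm interpolation is $\theta s$. Our main lower bound states that for \emph{every} equivalent norm that is $p$-uniformly smooth, and for \emph{every} non-zero target, the order on most shifted grids is at most
\begin{align*}
	p'\theta s, \qquad \text{where } p':=\frac{p}{p-1}.
\end{align*}
The factor $p'$ is sharp for all $1<p\leq\min\{2,r\}$, already among norms that differ from the spectral norm by an arbitrarily small factor. Without smoothness of power type, there is no limit at all. In particular, a Sobolev RKHS has an almost Hilbertian norm for which minimal norm interpolation never saturates. The answer to the third question is negative: the spectral norm saturates at the order $r'\theta s$, while the norm of the $K$-method never exceeds $2s$.

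The upper bounds hold for general kernels with an embedding property. If in addition the eigenvalues decay polynomially, the threshold $p'\theta$ also governs regularised least squares with Gaussian noise. There, our lower bound concerns the in-sample error for all regularisation parameters, and the $\gL^2(\nu)$-error for those that keep the norm of the estimator bounded.

Let us describe the closest earlier work. Wenzel \cite[Theorem 1]{Wenzel} showed for Sobolev kernels that an order above $2s$ on all quasi-uniform point sets forces the target to vanish. His result covers general linear combinations of kernel translates, and he also works with shifted grids. For Tikhonov regularisation of inverse problems, Besov penalties are studied in \cite{WSH,HM,Miller}. In our notation, Miller \cite[Corollary 2.10]{Miller} obtains optimal rates up to the smoothness $r'\theta$ for the Besov sequence norm of fine index $r$, and fine index $1$ is treated in \cite{HM}. Hence the exponent for the spectral norm is known as an upper bound in that setting, where the whole function is observed up to a deterministic error. The role of uniform convexity and smoothness for the interpolation of noisy data is investigated in \cite{KB}. We are not aware of an earlier saturation bound for all equivalent norms of given smoothness, nor of an equivalent norm on an RKHS that removes the saturation of interpolation.

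Section \ref{sec:prelim} fixes the notation and the assumptions. The results on interpolation are stated in Section \ref{sec:results}, and those on regression in Section \ref{sec:learning}. The proofs follow in Section \ref{sec:proofs}, and an appendix provides two families of test functions.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}_2$ and $\ip{\cdot}{\cdot}$ for the norm and the inner product of $\gL^2(\nu)$, and we set $1':=\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\leq b\leq Ca$.

\subsection{Power spaces}

Let $(X,\mathcal{A},\nu)$ be a probability space and $H$ be an infinite-dimensional RKHS of a bounded measurable kernel, such that $H\to\gL^2(\nu)$ is compact and injective. Let $\mu_1\geq\mu_2\geq\dots>0$ be the eigenvalues of the integral operator and $e_i\in H$ be associated $\gL^2(\nu)$-orthonormal eigenfunctions. Then $(\sqrt{\mu_i}e_i)_{i\in\naturals}$ is an orthonormal basis of $H$. For $j\in\integers$, let
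\begin{align*}
	t_j:=2^{-j/2} \qquad\text{and}\qquad M_j:=\{i\in\naturals \mid t_j^2<\mu_i\leq 2t_j^2\}.
\end{align*}
These are the blocks of \cite{BS} with the sign of $j$ reversed. For $f=\sum_i b_ie_i$, $\beta>0$, and $1\leq q\leq\infty$, we define $P_jf:=\sum_{i\in M_j}b_ie_i$ and
\begin{align*}
	\norm{f}_{(\beta,q)}:=\Big\Vert\Big(\big(\textstyle\sum_{i\in M_j}b_i^2\mu_i^{-\beta}\big)^{1/2}\Big)_{j\in\integers}\Big\Vert_{\ell^q}.
\end{align*}
The power space $H^{(\beta,q)}$ consists of all $f$ for which this norm is finite. Note that
\begin{align}\label{eq:block}
	2^{-\beta/2}\,t_j^{-\beta}\norm{P_jf}_2\leq\norm{P_jf}_{(\beta,q)}\leq t_j^{-\beta}\norm{P_jf}_2 .
\end{align}
We have $H^{(1,2)}=H$. For $0<\theta<1$, \cite[Theorem 3.1]{BS} states that $H^{(\theta,r)}$ equals \eqref{eq:space} with equivalent norms. The latter space is normed by
\begin{align*}
	\norm{f}_K:=\Big(\int_0^\infty t^{-\theta r-1}K(f,t)^r\,\mathrm{d}t\Big)^{1/r},
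	\qquad K(f,t):=\inf_{g\in H}\big(\norm{f-g}_2+t\norm{g}_H\big).
\end{align*}

\vspace{2mm}\noindent\textbf{Assumption E.}
Let $H$ and $\nu$ be as above. Let $0<\alpha<\theta\leq1$ and $1\leq r<\infty$, where $r=2$ if $\theta=1$. Suppose that $\kappa^2:=\sup_{x\in X}\sum_i\mu_i^\alpha e_i(x)^2<\infty$. We write
\begin{align*}
	E:=H^{(\theta,r)},\qquad F:=H^{(\alpha,2)},\qquad c_j(f):=\norm{P_jf}_E,
\end{align*}
and we call $\norm{f}_E=\norm{(c_j(f))_j}_{\ell^r}$ the spectral norm.
\vspace{2mm}

The condition on $\kappa$ is the embedding condition of \cite[Theorem 3.4]{BS}. It ensures that the series of each $f\in F$ converges uniformly, so that $F$ is an RKHS with $\norm{f}_\infty\leq\kappa\norm{f}_F$. By \eqref{eq:block}, we have $H^{(\beta,\infty)}\hookrightarrow E\hookrightarrow F$ for $\beta>\theta$, and the second embedding is compact. Moreover,
\begin{align}\label{eq:interp}
	\norm{f}_E\leq C\norm{f}_2^{1-\theta}\norm{f}_H^{\theta},\qquad f\in H.
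\end{align}

\vspace{2mm}\noindent\textbf{Assumption S.}
Let $X$ be the torus $\reals^d/\integers^d$ or a bounded Lipschitz domain in $\reals^d$, let $\nu$ be the normalised Lebesgue measure, and let $H$ be norm equivalent to the Sobolev space $H^s(X)$. Let $\alpha$, $\theta$, and $r$ be as in Assumption E, where $\alpha s>d/2$.
\vspace{2mm}

In this case, $F=H^{\alpha s}(X)$ and $E=B^{\theta s}_{2,r}(X)$ with equivalent norms, and Assumption E follows from the Sobolev embedding theorem.

\subsection{Smooth norms}

For $1<p\leq2$, a norm $N$ on $E$ is called $p$-uniformly smooth, or $p$-smooth for short, if there is an $L>0$ with
\begin{align}\label{eq:psmooth}
	N(f+g)^p+N(f-g)^p\leq2N(f)^p+L\,N(g)^p,\qquad f,g\in E.
\end{align}
Equivalently, its modulus of smoothness is $O(t^p)$ for $t\to0$, see \cite{BCL}. If the modulus is $o(t)$, then $N$ is called uniformly smooth. Hilbert norms are $2$-smooth. Our lower bounds apply to the following norms.

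\vspace{2mm}\noindent\textbf{Assumption N.}
Either $1<p\leq2$ and $N$ is an arbitrary $p$-smooth equivalent norm on $E$, or $p=r>2$ and $N$ is the spectral norm.

\subsection{Minimal norm interpolation}

Let $Z\subset X$ be finite and $f\in E$. An $N$-minimal interpolant of $f$ on $Z$ is a minimiser of $N(u)$ among all $u\in E$ with $u|_Z=f|_Z$. For all norms considered below, the closed balls are compact in $F$. Here, closedness follows from reflexivity if $r>1$, and from Fatou's lemma for $\norm{\cdot}_E$ and $\norm{\cdot}_K$ if $r=1$. Hence all minimisers in this work exist. If they are not unique, our statements refer to each of them.

We measure the quality of $Z$ by its resolution
\begin{align*}
	\res(Z):=\sup\big\{\norm{g}_2 \mid \norm{g}_F\leq1,\ g|_Z=0\big\}^{1/\alpha}>0.
\end{align*}
Under Assumption S, let $h_Z:=\sup_{x\in X}\mathrm{dist}(x,Z)$. If $h_Z$ is sufficiently small, then $\norm{g}_2\leq Ch_Z^{\alpha s}\norm{g}_{H^{\alpha s}(X)}$ for all $g$ vanishing on $Z$, see \cite[Theorem 4.1]{ALT}. This means
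\begin{align}\label{eq:zeros}
	\res(Z)\leq Ch_Z^s .
\end{align}
For $m\in\naturals$ and $\tau\in[0,1)^d$, we consider the shifted grids $Z_{m,\tau}:=X\cap m^{-1}(\integers^d+\tau)$. For large $m$, their fill distance is at most $C/m$, uniformly in $\tau$.

\begin{definition}
Under Assumption S, the saturation index $\beta^*(N)$ of an equivalent norm $N$ on $E$ is the supremum of all $\beta>\theta$ with the following property: for every $f\in H^{(\beta,\infty)}$, the $N$-minimal interpolants $u$ of $f$ on $Z_{m,\tau}$ satisfy $\norm{f-u}_2=O(m^{-\beta s})$, uniformly in $\tau$. If there is no such $\beta$, we set $\beta^*(N):=\theta$.
\end{definition}

In this terminology, the results of \cite{KSW,Wenzel} describe the Hilbert norm of $H$, which saturates at the index $2$.

\section{Results}\label{sec:results}

We begin with the lower bound. It does not require any relation between the norm and the eigenfunctions.

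\begin{theorem}\label{thm:lower}
Let Assumptions S and N be satisfied. Then the following statements hold:
\begin{enumerate}
	\item There is a $c>0$ such that for all $f\in E$ and $m\in\naturals$, the $N$-minimal interpolants $u$ of $f$ on $Z_{m,\tau}$ satisfy
	\begin{align*}
		\norm{f-u}_2\geq c\,m^{-p'\theta s}\,\norm{f}_2
	\end{align*}
	for all $\tau$ in a set of Lebesgue measure at least $3/4$.
	\item Suppose that $f\neq0$ and that $N^p$ has a subgradient at $f$ of the form $\ip{w}{\cdot\,}$ with $w\in\gL^2(\nu)$. Then there is a $c_f>0$ such that for all $n\in\naturals$ and all sets $Z$ of at most $n$ points, the $N$-minimal interpolants of $f$ on $Z$ satisfy $\norm{f-u}_2\geq c_f\,n^{-p'\theta s/d}$.
\end{enumerate}
\end{theorem}

Some shifts have to be excluded in (i), since kernel interpolation reproduces a kernel translate that is centred at a grid point. For the Hilbert norm of $H$, part (i) sharpens the saturation result of \cite{Wenzel} in the case of interpolation, as it also rules out $o(m^{-2s})$ along any subsequence.

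To show that the exponent cannot be improved, we average the block norms before taking their $\ell^r$-norm.

\begin{definition}
Fix $0<\varepsilon\leq\frac12$. Let $\omega_0:=1-\varepsilon$ and $\omega_l:=3\varepsilon/(\pi l)^2$ for $l\in\integers\setminus\{0\}$, so that $\sum_l\omega_l=1$. For $1\leq p\leq r$ and $f\in E$, we define
\begin{align*}
	N_p(f):=\bigg(\sum_{j\in\integers}\Big(\sum_{k\in\integers}\omega_{j-k}\,c_k(f)^p\Big)^{r/p}\bigg)^{1/r}.
\end{align*}
\end{definition}

The inner sums are a variant of the frequency envelopes of Tao \cite{Tao}. Their effect is that $N_p$ is close to an $\ell^r$-norm of the blocks, while at each point it is supported by an $\ell^p$-norm with slowly varying weights.

\begin{theorem}\label{thm:upper}
Let Assumption E be satisfied and $1\leq p\leq r$. Then the following statements hold:
\begin{enumerate}
	\item $N_p$ is a norm on $E$ with $(1-\varepsilon)\norm{f}_E\leq N_p(f)\leq\norm{f}_E$, and $N_r$ is the spectral norm. If $1<p\leq\min\{2,r\}$, then $N_p$ is $p$-smooth.
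	\item Let $\theta<\beta<p'\theta$. For all $f\in H^{(\beta,\infty)}$ and all finite $Z\subset X$, the $N_p$-minimal interpolants $u$ of $f$ on $Z$ satisfy
	\begin{align*}
		\norm{f-u}_2&\leq C\res(Z)^{\beta}\,\norm{f}_{(\beta,\infty)},\\
		\norm{f-u}_\infty&\leq C\kappa\res(Z)^{\beta-\alpha}\,\norm{f}_{(\beta,\infty)},
	\end{align*}
	where $C$ only depends on $\alpha$, $\theta$, $\beta$, $p$, and $\varepsilon$.
\end{enumerate}
\end{theorem}

For $p=1$, there is no upper restriction on $\beta$. The norm that defines the interpolation space behaves differently.

\begin{proposition}\label{prop:K}
Let Assumption S be satisfied with $\theta<1$. Then there is a $c>0$ such that for all $n\in\naturals$ and all sets $Z$ of at most $n$ points, the $\norm{\cdot}_K$-minimal interpolants $u$ of $e_1$ on $Z$ satisfy $\norm{e_1-u}_2\geq c\,n^{-2s/d}$.
\end{proposition}

We can now answer the questions from the introduction.

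\begin{corollary}\label{cor:index}
Under Assumption S, the following statements hold:
\begin{enumerate}
	\item For $1<p\leq\min\{2,r\}$, we have
	\begin{align*}
		\max\big\{\beta^*(N)\mid N\text{ is a $p$-smooth equivalent norm on }E\big\}=p'\theta,
	\end{align*}
	and the maximum is attained by $N_p$ for every $\varepsilon$.
	\item We have $\beta^*(\norm{\cdot}_E)=r'\theta$. If $\theta<1$, then $\beta^*(\norm{\cdot}_K)\leq2$.
	\item We have $\beta^*(N_1)=\infty$. If $r>1$, there also is a uniformly smooth norm $N_*$ with $(1-\varepsilon)\norm{\cdot}_E\leq N_*\leq\norm{\cdot}_E$ and $\beta^*(N_*)=\infty$.
\end{enumerate}
\end{corollary}

By (iii), smoothness of power type cannot be weakened to uniform smoothness if one wants a finite saturation index.

\begin{example}
Let $X$ be the torus and let the kernel be translation invariant with Fourier coefficients of order $(1+|k|^2)^{-s}$, where $s>d/2$. Then $H^{(\beta,\infty)}=B^{\beta s}_{2,\infty}(X)$ for all $\beta>0$. Take $\theta=1$ and $r=2$, so that $(1-\varepsilon)\norm{\cdot}_H\leq N_1\leq\norm{\cdot}_H$. By Theorem \ref{thm:upper} and \eqref{eq:zeros}, $N_1$-minimal interpolation has the error $O(h_Z^{\gamma})$ for all $\gamma>s$ and $f\in B^{\gamma}_{2,\infty}(X)$, without any separation condition on $Z$. In contrast, by Theorem \ref{thm:lower}, no Hilbert norm on this space achieves $o(m^{-2s})$ on all shifted grids for even one non-zero target. On domains with boundary, the spaces $H^{(\beta,\infty)}$ with $\beta>1$ may involve boundary conditions, see \cite{KSW}.
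\end{example}

\begin{remark}
Suppose that Assumption E holds and that $\mu_i\asymp i^{-1/b}$. Then $b<\alpha$, because $\sum_i\mu_i^\alpha\leq\kappa^2$. By \cite[Corollary 2]{DKU} applied to $F$, there are sets $Z$ of $n$ points with $\res(Z)\leq C\mu_n^{1/2}$. On these sets, $N_1$-minimal interpolation has the error $O(\mu_n^{\beta/2})$ on the unit ball of $H^{(\beta,\infty)}$ for every $\beta>\theta$. No method based on $n$ points has a better order, since some non-zero function in the span of $e_1,\dots,e_{n+1}$ vanishes at these points.
\end{remark}

\begin{remark}
Since $N_p(g)\geq|\ip{g}{e_i}|\,N_p(e_i)$, the function $N_p^p$ has the subgradient $pN_p(e_i)^p\ip{e_i}{\cdot\,}$ at $e_i$. Whenever $N_p$ satisfies Assumption N, Theorem \ref{thm:lower} (ii) thus applies to all eigenfunctions, and no choice of points avoids the saturation.
\end{remark}

\section{Application to statistical learning}\label{sec:learning}

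We now turn to noisy data. Here, the lower bound does not need a Sobolev kernel.

\vspace{2mm}\noindent\textbf{Assumption R.}
Let Assumption E be satisfied and $\mu_i\asymp i^{-1/b}$ for some $0<b<\alpha$. Let $f^*\in E\setminus\{0\}$ and $y_i=f^*(x_i)+\xi_i$ for $i=1,\dots,n$, where the $x_i\sim\nu$ and $\xi_i\sim\mathcal{N}(0,\sigma^2)$ are all independent, and $\sigma>0$.
\vspace{2mm}

We equip $\reals^n$ with the inner product $\ip{v}{w}_n:=\frac1n\sum_iv_iw_i$ and its norm $\norm{\cdot}_n$. Both are applied to functions through their values at $x_1,\dots,x_n$. For $\lambda>0$, we consider
\begin{align}\label{eq:rerm}
	\hat f_\lambda\in\operatorname*{argmin}_{u\in E}\ \norm{y-u}_n^2+\lambda N(u)^p .
\end{align}
Finally, let $\rho_n(\beta):=n^{-\beta/(2\beta+2b)}$, which is the usual minimax rate for targets of smoothness $\beta$, see e.g. \cite{BM,FS}.

\begin{theorem}\label{thm:learning}
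Under Assumption R, the following statements hold:
\begin{enumerate}
	\item Let $N$ and $p$ be as in Assumption N. Then there is a $c>0$ such that, with probability tending to one,
	\begin{align*}
		\inf_{\lambda>0}\norm{\hat f_\lambda-f^*}_n\geq c\,\rho_n(p'\theta).
	\end{align*}
	Moreover, for each fixed $R>0$ and with probability tending to one, we have $\norm{\hat f_\lambda-f^*}_2\geq\frac c2\rho_n(p'\theta)$ for all $\lambda>0$ with $N(\hat f_\lambda)\leq R$.
	\item Let $N=N_p$ with $1\leq p\leq r$, and let $f^*\in H^{(\beta,\infty)}$ with $\theta<\beta<p'\theta$. For every $0<a<1$, there are $C>0$ and a deterministic sequence $(\lambda_n)$ such that for large $n$ and with probability at least $a$,
	\begin{align*}
		\norm{\hat f_{\lambda_n}-f^*}_2+\norm{\hat f_{\lambda_n}-f^*}_n\leq C\rho_n(\beta)
		\qquad\text{and}\qquad N_p(\hat f_{\lambda_n})\leq C.
	\end{align*}
\end{enumerate}
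\end{theorem}

For the Hilbert norm of $H$, the rate in (i) is the saturation rate of kernel ridge regression from \cite{LZL}. Since (i) holds for all $\lambda$ simultaneously, it covers every data-dependent choice of $\lambda$. We do not claim an $\gL^2(\nu)$-bound for estimators of unbounded norm. Note also that $\lambda_n$ in (ii) depends on $f^*$, and that $N_p$ depends on $\nu$ through the eigenfunctions.

\section{Proofs}\label{sec:proofs}

Throughout, we write $\Phi:=N^p$ and denote its subdifferential by $\partial\Phi$. Every $\varphi\in\partial\Phi(v)$ satisfies
\begin{align}\label{eq:subgrad}
	\varphi(v)\geq\Phi(v)\qquad\text{and}\qquad|\varphi(g)|\leq pN(v)^{p-1}N(g),\quad g\in E.
\end{align}

\subsection{An auxiliary result on smooth norms}

The following lemma is the only place where the two cases of Assumption N are distinguished.

\begin{lemma}\label{lem:smooth}
Let Assumptions E and N be satisfied. For each $\eta>0$, there is an $L_\eta>0$ with the following property. For all $v,g\in E$ and $\varphi\in\partial\Phi(v)$, there is a $\tilde g\in E$ with $\norm{P_j\tilde g}_2\leq\eta\norm{P_jg}_2$ for all $j\in\integers$ and
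\begin{align*}
	\Phi(v+g)\leq\Phi(v)+\varphi(g+\tilde g)+L_\eta\norm{g}_E^p .
\end{align*}
\end{lemma}
\begin{proof}
If $N$ is $p$-smooth, we insert $\Phi(v-g)\geq\Phi(v)-\varphi(g)$ into \eqref{eq:psmooth} and take $\tilde g=0$.

Now let $p=r>2$ and $\Phi=\sum_jc_j(\cdot)^r$. On the range of $P_j$, the norm $c_j$ comes from an inner product $\ip{\cdot}{\cdot}_j$, and $\Phi$ is differentiable with $\varphi(g)=r\sum_jc_j(v)^{r-2}\ip{P_jv}{P_jg}_j$. By Taylor's formula, vectors $x,z$ of a Euclidean space satisfy
\begin{align*}
	|x+z|^r-|x|^r-r|x|^{r-2}\,x\cdot z
	\leq C\big(|x|^{r-2}|z|^2+|z|^r\big)
	\leq\tfrac{\eta}{2}\,r|x|^{r-1}|z|+L_\eta|z|^r ,
\end{align*}
where the last step follows by distinguishing whether $C|z|\leq\frac\eta2r|x|$ or not. We apply this to each block and sum up. The middle terms add up to $\varphi(\tilde g)$ for
\begin{align*}
	\tilde g:=\frac\eta2\sum_{j:\,P_jv\neq0}\frac{c_j(g)}{c_j(v)}\,P_jv .
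\end{align*}
Finally, $c_j(\tilde g)\leq\frac\eta2c_j(g)$ and \eqref{eq:block} give $\norm{P_j\tilde g}_2\leq\eta\norm{P_jg}_2$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:K}}

For a general norm, we know nothing about the regularity of the subgradients at $f$. The idea is to move to a nearby function whose subgradient is given by an $\gL^2$-function, and to restore the data by narrow spikes.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\ada{i} We may assume $f\neq0$. Let $0<\delta\leq\frac12\norm{f}_2$, let $v$ minimise $\Phi$ on $\{g\in E\mid\norm{f-g}_2\leq\delta\}$, and write $w:=f-v$. Since $f$ satisfies the constraint strictly, the Lagrange multiplier rule for convex problems yields a $\Lambda\geq0$ with
\begin{align*}
	\varphi:=\Lambda\delta^{-1}\ip{w}{\cdot\,}\in\partial\Phi(v)
	\qquad\text{and}\qquad\Lambda(\norm{w}_2-\delta)=0 .
\end{align*}
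By \eqref{eq:subgrad}, we have $\Lambda\norm{v}_2\geq\Phi(v)\geq c\norm{v}_2^p$. As $\norm{v}_2\geq\frac12\norm{f}_2$, this shows
\begin{align}\label{eq:Lambda}
	\Lambda\geq c\norm{f}_2^{p-1}\qquad\text{and hence}\qquad\norm{w}_2=\delta .
\end{align}
By Lemma \ref{lem:spikes} and \eqref{eq:interp}, for all $\tau$ in a set of measure at least $3/4$, there is a $z\in E$ with
\begin{align*}
	z=w\text{ on }Z_{m,\tau},\qquad\norm{z}_2\leq\delta/4,\qquad\norm{z}_E\leq Cm^{\theta s}\delta .
\end{align*}
The function $v+z$ interpolates $f$. Therefore the minimality of $u$ and Lemma \ref{lem:smooth} with $\eta=1$ give
\begin{align*}
	\Phi(u)\leq\Phi(v+z)\leq\Phi(v)+\Lambda\delta/2+Cm^{p\theta s}\delta^p .
\end{align*}
On the other hand, convexity yields
\begin{align*}
	\Phi(u)\geq\Phi(v)+\varphi(w)+\varphi(u-f)\geq\Phi(v)+\Lambda\big(\delta-\norm{f-u}_2\big).
\end{align*}
Combining both estimates with \eqref{eq:Lambda}, we obtain
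\begin{align*}
	\norm{f-u}_2\geq\delta/2-C\norm{f}_2^{1-p}\,m^{p\theta s}\delta^p ,
\end{align*}
where $C$ does not depend on $f$, $m$, or $\delta$. For $\delta:=c\norm{f}_2\,m^{-p'\theta s}$ with a sufficiently small $c$, the right-hand side is at least $\delta/4$.

\ada{ii} By \eqref{eq:subgrad}, we have $w\neq0$. Let $g$ be the function from Lemma \ref{lem:fooling} for $w/\norm{w}_2$ and $Z$. For $\delta>0$, the function $f-\delta g$ interpolates $f$. Convexity, Lemma \ref{lem:smooth} with $\eta=1/5$, and \eqref{eq:interp} now give
\begin{align*}
	\Phi(f)-\norm{w}_2\norm{f-u}_2\leq\Phi(u)
	\leq\Phi(f)-\big(\tfrac34-\tfrac14\big)\delta\norm{w}_2+C\delta^pn^{p\theta s/d},
\end{align*}
where $C$ may depend on $w$. The assertion follows for $\delta:=c\,n^{-p'\theta s/d}$ with a sufficiently small $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:K}]
For $h\in H$, we have $\norm{h}_2\leq\sqrt{\mu_1}\norm{h}_H$, and thus
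\begin{align*}
	K(h,t)\leq\norm{h}_H\min\{\sqrt{\mu_1},t\}.
\end{align*}
Moreover, $\norm{u-h}_2+t\norm{h}_H\geq|\ip{u-h}{e_1}|+t\mu_1^{-1/2}|\ip{h}{e_1}|$ for all $h\in H$, which shows
\begin{align*}
	K(u,t)\geq\mu_1^{-1/2}|\ip{u}{e_1}|\min\{\sqrt{\mu_1},t\}.
\end{align*}
If $h\in H$ interpolates $e_1$, then $\norm{u}_K\leq\norm{h}_K$, and hence $\ip{u}{e_1}\leq\sqrt{\mu_1}\norm{h}_H$. We choose $h:=e_1-\delta g$, where $g$ is the function from Lemma \ref{lem:fooling} for $e_1$ and $Z$. As $\mu_1\ip{e_1}{g}_H=\ip{e_1}{g}$, we find
\begin{align*}
	\mu_1\norm{h}_H^2\leq1-\tfrac32\delta+C\delta^2n^{2s/d}\leq1-\delta
\end{align*}
for $\delta:=c\,n^{-2s/d}$ with a sufficiently small $c$. Consequently, $\norm{e_1-u}_2\geq1-\ip{u}{e_1}\geq\delta/2$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:index}}

In this subsection, Assumption E is in force, $1\leq p\leq r$, and $\Phi_p:=N_p^p$. We first construct the supporting weighted $\ell^p$-norms.

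\begin{lemma}\label{lem:weights}
For every $f\in E\setminus\{0\}$, there are weights $W_k\in(0,1]$ such that
\begin{align}\label{eq:slow}
	W_k\leq C(1+|k-l|)^2\,W_l,\qquad k,l\in\integers,
\end{align}
where $C$ only depends on $\varepsilon$, and such that $\sum_kW_kc_k(u)^p\leq\Phi_p(u)$ for all $u\in E$, with equality for $u=f$.
\end{lemma}
\begin{proof}
Let $A_j(u):=\sum_k\omega_{j-k}c_k(u)^p$, so that $\Phi_p(u)=\norm{A(u)}_{\ell^{r/p}}$. This is finite by Young's inequality. The numbers $a_j:=(A_j(f)/\Phi_p(f))^{r/p-1}$ lie in $(0,1]$ and form a unit vector of $\ell^{(r/p)'}$. By Hölder's inequality, $\sum_ja_jA_j(u)\leq\Phi_p(u)$, with equality for $u=f$. Hence $W_k:=\sum_ja_j\omega_{j-k}$ has the last property. Since $\omega_l\asymp(1+|l|)^{-2}$, we have $\omega_{j-k}\leq C(1+|k-l|)^2\omega_{j-l}$, which gives \eqref{eq:slow}.
\end{proof}

The next inequality is a form of variational source condition. As is common for such conditions, see \cite{HW,WSH}, it is verified by treating low and high frequencies separately.

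\begin{lemma}\label{lem:key}
Let $\theta<\beta<p'\theta$. There are $C_0,C_1\geq1$, depending only on $\alpha$, $\theta$, $\beta$, $p$, and $\varepsilon$, with the following property. Let $f\neq0$ with $B:=\norm{f}_{(\beta,\infty)}<\infty$, let $J\in\integers$ and $t:=t_J$, and set
\begin{align}\label{eq:Omega}
	\Omega:=C_1\,t^{p\theta}(Bt^\beta)^{1-p}\,W_J^{-1}
\end{align}
with $W_J$ from Lemma \ref{lem:weights}. Then all $u\in E$ satisfy
\begin{align*}
	t^\alpha\norm{u-f}_F\leq C_0\big(\norm{u-f}_2+Bt^\beta\big)+\Omega\big(\Phi_p(u)-\Phi_p(f)\big).
\end{align*}
Moreover, $C_0$ can be chosen such that it also works for all exponents in $[1,p]$.
\end{lemma}
\begin{proof}
We write $g:=u-f$, $\rho:=Bt^\beta$, $w_k:=W_k/W_J$, and $d_k:=(1+|k-J|)^2$. By \eqref{eq:slow} and \eqref{eq:block}, we have
\begin{align}\label{eq:basic}
	c\,d_k^{-1}\leq w_k\leq Cd_k,\qquad c_k(f)\leq CBt_k^{\beta-\theta},\qquad c_k(g)\leq t_k^{-\theta}\norm{g}_2 .
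\end{align}
For $k\leq J$, we use the convexity estimate
\begin{align}\label{eq:convex}
	c_k(u)^p-c_k(f)^p\geq-p\,c_k(f)^{p-1}c_k(g)\geq-CB^{p-1}t_k^{(p-1)\beta-p\theta}\norm{g}_2 ,
\end{align}
where $0^0:=1$. The exponent of $t_k$ is negative because $\beta<p'\theta$. The resulting geometric decay absorbs the polynomial factor $d_k$, and so
\begin{align*}
	\sum_{k\leq J}w_k\big(c_k(u)^p-c_k(f)^p\big)\geq-Ct^{-p\theta}\rho^{p-1}\norm{g}_2 .
\end{align*}
For $k>J$, we use $c_k(u)^p-c_k(f)^p\geq2^{1-p}c_k(g)^p-2c_k(f)^p$ instead. Since $\beta>\theta$, \eqref{eq:basic} gives $\sum_{k>J}w_kc_k(f)^p\leq Ct^{-p\theta}\rho^p$. Let us define
\begin{align*}
	S:=t^\theta\Big(\sum_{k>J}w_kc_k(g)^p\Big)^{1/p},
\end{align*}
which is finite by Lemma \ref{lem:weights}. The same lemma and $S^p\geq\rho^{p-1}(S-\rho)$ then yield
\begin{align*}
	t^{p\theta}\,\frac{\Phi_p(u)-\Phi_p(f)}{W_J}
	&\geq2^{1-p}S^p-C\rho^{p-1}\big(\norm{g}_2+\rho\big)\\
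	&\geq(\rho/2)^{p-1}\big(S-C(\norm{g}_2+\rho)\big).
\end{align*}
It remains to compare $S$ with the norm of $F$. For $k>J$, we have $c_k(g)\leq Cd_kt^{-\theta}S$. As $0<\alpha<\theta$, \eqref{eq:block} shows
\begin{align*}
	\norm{g}_F\leq\sum_{k\leq J}t_k^{-\alpha}\norm{g}_2+C\sum_{k>J}t_k^{\theta-\alpha}d_k\,t^{-\theta}S\leq Ct^{-\alpha}\big(\norm{g}_2+S\big).
\end{align*}
The last two displays give the asserted inequality. If $p$ decreases, then $(p-1)\beta-p\theta$ decreases, and $p(\beta-\theta)$ stays above $\beta-\theta$. Hence all constants can be chosen uniformly for exponents in $[1,p]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\ada{i} The upper estimate is Young's inequality in $\ell^{r/p}$, and it is an equality for $p=r$. The lower estimate follows by keeping only the terms $k=j$. The linear map
\begin{align*}
	\sum_ib_ie_i\mapsto\big(\omega_{j-k}^{1/p}\,b_i\mu_i^{-\theta/2}\big)_{j\in\integers,\,k\in\integers,\,i\in M_k}
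\end{align*}
identifies $N_p$ with the norm of a subspace of $\ell^r(\ell^p(\ell^2))$. Now let $1<p\leq\min\{2,r\}$. By Minkowski's inequality, this Banach lattice is $p$-convex and $\max\{2,r\}$-concave with constants one. Such lattices have a modulus of smoothness of power type $p$, see \cite[Theorem 1.f.1]{LT}.

\ada{ii} For $f=0$, we have $u=0$. Otherwise, let $g:=u-f$ and choose $t=t_J$ with
\begin{align}\label{eq:choice}
	4C_0\res(Z)^\alpha\leq t^\alpha\leq8C_0\res(Z)^\alpha .
\end{align}
Since $\Phi_p(u)\leq\Phi_p(f)$, Lemma \ref{lem:key} implies
\begin{align}\label{eq:cone}
	t^\alpha\norm{g}_F\leq2C_0\big(\norm{g}_2+Bt^\beta\big).
\end{align}
As $g$ vanishes on $Z$, we have $\norm{g}_2\leq\res(Z)^\alpha\norm{g}_F\leq t^\alpha\norm{g}_F/(4C_0)$. Inserting this into \eqref{eq:cone} gives $\norm{g}_F\leq4C_0Bt^{\beta-\alpha}$, and then $\norm{g}_2\leq Bt^\beta$. Both assertions follow from \eqref{eq:choice} and $\norm{g}_\infty\leq\kappa\norm{g}_F$.
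\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:index}]
Theorem \ref{thm:upper} and \eqref{eq:zeros} show $\beta^*(N_p)\geq p'\theta$ for $1\leq p\leq r$. The function $e_1$ belongs to all power spaces. Hence Theorem \ref{thm:lower} gives $\beta^*(N)\leq p'\theta$ under Assumption N, and Proposition \ref{prop:K} gives $\beta^*(\norm{\cdot}_K)\leq2$. For $r>1$, the spectral norm $N_r$ satisfies Assumption N with $p=r$. This proves everything except the existence of $N_*$.

Let $\min\{2,r\}\geq p_1>p_2>\dots$ converge to $1$, and set $N_*:=\sum_{l\geq1}2^{-l}N_{p_l}$. Each $N_{p_l}$ is uniformly smooth, and its second differences are bounded by $2\norm{g}_E$ in the direction $g$. By dominated convergence, $N_*$ is uniformly smooth.

Let $\beta>\theta$ differ from all $p_l'\theta$, and let $l_0$ be the first index with $\beta<p_{l_0}'\theta$. We take $C_0$ from Lemma \ref{lem:key} for $p_{l_0}$, and $t=t_J$ as in \eqref{eq:choice}. Let $f\in H^{(\beta,\infty)}\setminus\{0\}$, let $u$ be an $N_*$-minimal interpolant, and $g:=u-f$. In the following, constants may depend on $f$. By the previous proof, it suffices to show \eqref{eq:cone} for all sufficiently small $t$.

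Suppose that \eqref{eq:cone} fails. Then Lemma \ref{lem:key} gives $N_{p_l}(u)\geq N_{p_l}(f)$ for all $l\geq l_0$. Since $\norm{u}_E\leq2\norm{f}_E$, it also gives
\begin{align*}
	N_{p_{l_0}}(u)-N_{p_{l_0}}(f)\geq c\,\Omega^{-1}t^\alpha\norm{g}_F ,
\end{align*}
where $\Omega$ belongs to $p_{l_0}$. For $p=p_l$ with $l<l_0$, the estimate \eqref{eq:convex} holds for all $k$, and the exponent of $t_k$ is positive. Summing over the non-empty blocks and using Lemma \ref{lem:weights}, we find $\Phi_{p_l}(u)-\Phi_{p_l}(f)\geq-C\norm{g}_2$, and thus $N_{p_l}(u)-N_{p_l}(f)\geq-C\norm{g}_2$. As $\norm{g}_2<t^\alpha\norm{g}_F$, we arrive at
\begin{align*}
	0\geq N_*(u)-N_*(f)\geq\big(c\,\Omega^{-1}-C\big)\,t^\alpha\norm{g}_F
\end{align*}
with $g\neq0$. However, $W_J\geq c(1+|J|)^{-2}$ by \eqref{eq:slow}, so that \eqref{eq:Omega} shows $\Omega\to0$ for $J\to\infty$. This is a contradiction for small $t$.
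\end{proof}

\subsection{Proofs concerning applications}

Let $\Sigma$ be the covariance operator on the RKHS $F$ and $\Sigma_n$ be its empirical version. By \cite[Lemma 17]{FS}, applied to $F$ with embedding exponent $1$, we have
\begin{align*}
	\norm{(\Sigma+\zeta)^{-1/2}(\Sigma-\Sigma_n)(\Sigma+\zeta)^{-1/2}}\leq\frac{4\kappa^2qG}{3n\zeta}+\Big(\frac{2\kappa^2qG}{n\zeta}\Big)^{1/2}
\end{align*}
with probability at least $1-2e^{-q}$, where $q\geq1$, $\zeta>0$, and $G:=\log\big(2e\kappa^2\zeta^{-1}(1+\zeta/\norm{\Sigma})\big)$. We choose $q:=\log n$ and $\zeta_n:=n^{-1}\log^3n$. With probability tending to one, we then have
\begin{align}\label{eq:design}
	\big|\norm{g}_n^2-\norm{g}_2^2\big|\leq\tfrac12\big(\norm{g}_2^2+\zeta_n\norm{g}_F^2\big)\qquad\text{for all }g\in F.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:learning}]
In part (i), we set $\beta:=p'\theta$. In both parts, we write $\rho:=\rho_n(\beta)$ and choose $t=t_J\asymp n^{-1/(2\beta+2b)}$. Then
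\begin{align}\label{eq:scales}
	t^\beta\asymp\rho,\qquad t^{-2b}/n\asymp\rho^2,\qquad\zeta_n=o(\rho^2),\qquad\zeta_n=o(t^{2\alpha}).
\end{align}
Throughout, $n$ is assumed to be sufficiently large.

\ada{i} We fix a design that satisfies \eqref{eq:design}. All estimates below are uniform over such designs. Let $V$ be the span of the $e_i$ with $i\in M_j$ and $j\leq J$. Its dimension is $D\asymp t^{-2b}$, so that $\bar\rho:=\sigma\sqrt{D/n}\asymp\rho$. For $g\in V$, \eqref{eq:block} gives $\norm{g}_F\leq t^{-\alpha}\norm{g}_2$ and $\norm{g}_E\leq Ct^{-\theta}\norm{g}_2$. Together with \eqref{eq:design}, this shows
\begin{align}\label{eq:V}
	\tfrac12\norm{g}_2\leq\norm{g}_n\leq2\norm{g}_2\qquad\text{and}\qquad\norm{g}_E\leq Ct^{-\theta}\norm{g}_n,\qquad g\in V.
\end{align}
The first two inequalities also hold for $g=f^*$. We view $V$ as a subspace of $\reals^n$ and denote the orthogonal projection onto it by $\Pi$. Let us call a noise vector $\xi$ typical if
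\begin{align*}
	\norm{\xi}_n\leq2\sigma,\qquad\sup_{\norm{g}_F\leq1}\ip{\xi}{g}_n\leq\rho,\qquad\tfrac12\bar\rho\leq\norm{\Pi\xi}_n\leq2\bar\rho .
\end{align*}
The second moment of the supremum is at most $\sigma^2\kappa^2/n=o(\rho^2)$, and the other two conditions concern $\chi^2$-variables with $n$ and $D$ degrees of freedom. Hence $\xi$ is typical with probability tending to one. In this case, $\norm{y}_n\leq C$.

For $u=\hat f_\lambda$, the optimality condition of \eqref{eq:rerm} and a comparison with the zero function yield a $\varphi\in\partial\Phi(u)$ with
\begin{align}\label{eq:foc}
	\lambda\varphi=2\ip{y-u}{\cdot\,}_n=2\ip{\xi+f^*-u}{\cdot\,}_n
	\qquad\text{and}\qquad\norm{y-u}_n^2+\lambda\Phi(u)\leq\norm{y}_n^2 .
\end{align}
Let $\delta:=\gamma\rho$, where the constant $0<\gamma\leq1$ is chosen below and is so small that $\delta\leq\bar\rho/8$. The constants $c$ and $C$ do not depend on $\gamma$. Let $S_\lambda$ be the set of all typical $\xi$ for which $\norm{\hat f_\lambda-f^*}_n\leq2\delta$. The fitted values are unique and depend continuously on $\xi$, so this set is closed.

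\emph{Step 1: If $S_\lambda$ is not empty, then $n^{-p}\leq\lambda\leq C\rho$.} Let $\xi\in S_\lambda$. Then $\norm{u}_n\geq\frac14\norm{f^*}_2$, and thus $N(u)\geq c$. By \eqref{eq:subgrad} and \eqref{eq:foc}, we have
\begin{align*}
	\lambda N(u)^p\leq\lambda\varphi(u)\leq2(\rho+2\kappa\delta)\norm{u}_F\leq C\rho N(u),
\end{align*}
which gives the upper bound. Testing \eqref{eq:foc} with $g:=\Pi\xi$ and using \eqref{eq:subgrad}, \eqref{eq:V}, and $\lambda\Phi(u)\leq C$, we get
\begin{align*}
	\tfrac12\bar\rho\norm{g}_n\leq2\big(\norm{g}_n-2\delta\big)\norm{g}_n\leq\lambda\varphi(g)\leq C\lambda^{1/p}t^{-\theta}\norm{g}_n .
\end{align*}
Hence $\lambda\geq(c\rho t^\theta)^p\geq(c\rho^2)^p\geq n^{-p}$.

\emph{Step 2: For sufficiently small $\gamma$, each $S_\lambda$ has probability at most $e^{-D/4}$.} Let $\xi,\xi'\in S_\lambda$ be such that $v:=\xi-\xi'\in V\setminus\{0\}$. Let $u,u'$ be the associated estimators, $\varphi,\varphi'$ be their subgradients from \eqref{eq:foc}, and
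\begin{align*}
	\Delta:=u-u',\qquad g:=8\delta\,v/\norm{v}_n\in V .
\end{align*}
For $\eta>0$, Lemma \ref{lem:smooth} provides a $\tilde g\in V$ with
\begin{align*}
	\Phi(u)+\varphi(g-\Delta)\leq\Phi(u'+g)\leq\Phi(u')+\varphi'(g+\tilde g)+L_\eta\norm{g}_E^p .
\end{align*}
Since $\Phi(u')\leq\Phi(u)-\varphi'(\Delta)$, it follows that
\begin{align}\label{eq:twopoint}
	\lambda(\varphi-\varphi')(g-\Delta)\leq\lambda\varphi'(\tilde g)+\lambda L_\eta\norm{g}_E^p .
\end{align}
By \eqref{eq:foc} and $\norm{\Delta}_n\leq4\delta$, the left-hand side equals $2\ip{v-\Delta}{g-\Delta}_n\geq8\delta(\norm{v}_n-8\delta)$. By \eqref{eq:V}, we have $\norm{\tilde g}_n\leq32\eta\delta$, and so
\begin{align*}
	\lambda\varphi'(\tilde g)\leq2\big(\norm{\Pi\xi'}_n+2\delta\big)\norm{\tilde g}_n\leq C\eta\rho\delta .
\end{align*}
Furthermore, $\beta=p'\theta$ means $t^{p\theta}\asymp\rho^{p-1}$. Hence Step 1 and \eqref{eq:V} show $\lambda\norm{g}_E^p\leq C\gamma^{p-1}\rho\delta$. Inserting these estimates into \eqref{eq:twopoint} yields
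\begin{align*}
	\norm{v}_n\leq C\big(\gamma+\eta+L_\eta\gamma^{p-1}\big)\rho .
\end{align*}
We first choose $\eta$ and then $\gamma$ so small that the right-hand side is at most $\bar\rho/2$. Then every section of $S_\lambda$ parallel to $V$ lies in a ball of radius $\bar\rho/2$. Now $\Pi\xi$ is independent of $\xi-\Pi\xi$, and $\sqrt n\,\sigma^{-1}\Pi\xi$ is standard Gaussian in $(V,\norm{\cdot}_n)$. Among balls of a given radius, the centred one has the largest Gaussian measure. Consequently, $\mathbb{P}(S_\lambda)\leq\mathbb{P}(\chi^2_D\leq D/4)\leq e^{-D/4}$.

\emph{Step 3: All parameters simultaneously.} Let $u$ and $u'$ now belong to the same data and to parameters $\lambda$ and $\lambda'$. Inserting \eqref{eq:foc} into the monotonicity relation $(\varphi-\varphi')(u-u')\geq0$ gives $\norm{u-u'}_n^2\leq(\lambda'/\lambda-1)\ip{y-u}{u-u'}_n$, and thus
\begin{align*}
	\norm{u-u'}_n\leq|\lambda'/\lambda-1|\,\norm{y}_n .
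\end{align*}
Suppose that $\xi$ is typical and that $\norm{\hat f_\lambda-f^*}_n<\delta$ for some $\lambda$. By Step 1, we have $n^{-p}\leq\lambda\leq1$. Since $\norm{y}_n/n\leq\delta$, we find $\xi\in S_{\lambda'}$ for one of the $O(n\log n)$ numbers $\lambda'=n^{-p}(1+1/n)^l\leq1$, where $l=0,1,\dots$. By Step 2, this has probability $O(n\log n\cdot e^{-D/4})$, which tends to zero because $D$ grows like a power of $n$.

This proves the first assertion with $c=\gamma$. If $N(\hat f_\lambda)\leq R$, then \eqref{eq:design} and \eqref{eq:scales} give $\norm{\hat f_\lambda-f^*}_n^2\leq\frac32\norm{\hat f_\lambda-f^*}_2^2+o(\rho^2)$, and the second assertion follows.

\ada{ii} Let $Y$ be the supremum of $\ip{\xi}{g}_n$ over all $g\in F$ with $\norm{g}_2^2+t^{2\alpha}\norm{g}_F^2\leq1$. Expanding in the eigenfunctions and using $b<\alpha$, we find
\begin{align*}
	\mathbb{E}\,Y^2=\frac{\sigma^2}{n}\sum_{i\in\naturals}\frac{\mu_i^\alpha}{\mu_i^\alpha+t^{2\alpha}}\leq C\,\frac{t^{-2b}}{n}\leq C\rho^2 .
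\end{align*}
Hence there is a constant $A$ such that $Y\leq A\rho/4$ and \eqref{eq:design} both hold with probability at least $a$. We work on this event. Let $\Omega$ be as in Lemma \ref{lem:key} for $f^*$ and $t$, and set $\lambda_n:=A\rho\,\Omega$, $u:=\hat f_{\lambda_n}$, and $g:=u-f^*$. Comparing $u$ with $f^*$ in \eqref{eq:rerm} gives
\begin{align}\label{eq:comparison}
	\norm{g}_n^2+\lambda_n\big(\Phi_p(u)-\Phi_p(f^*)\big)\leq2\ip{\xi}{g}_n\leq\tfrac12A\rho\big(\norm{g}_2+t^\alpha\norm{g}_F\big).
\end{align}
By Lemma \ref{lem:key}, the second term on the left is at least $A\rho\,t^\alpha\norm{g}_F-C\rho(\norm{g}_2+\rho)$. Therefore
\begin{align*}
	\norm{g}_n^2\leq C\rho\big(\norm{g}_2+\rho\big)\qquad\text{and}\qquad t^\alpha\norm{g}_F\leq C\big(\norm{g}_2+\rho\big).
\end{align*}
Now \eqref{eq:design} and \eqref{eq:scales} yield
\begin{align*}
	\norm{g}_2^2\leq2\norm{g}_n^2+\zeta_n\norm{g}_F^2\leq C\rho\big(\norm{g}_2+\rho\big)+o(1)\big(\norm{g}_2+\rho\big)^2 .
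\end{align*}
This shows $\norm{g}_2\leq C\rho$, and then $\norm{g}_n\leq C\rho$. Finally, $W_J\leq1$ and \eqref{eq:Omega} give $\lambda_n\geq c\rho^{2-p}t^{p\theta}$. Thus \eqref{eq:comparison} implies $\Phi_p(u)\leq\Phi_p(f^*)+Ct^{p(\beta-\theta)}$, which is bounded.
\end{proof}

\appendix
\section{Appendix: Test functions in Sobolev spaces}

Both lemmas are standard bump function constructions, stated under Assumption S. The functions are defined on $\reals^d$, or on the torus, and are then restricted to $X$. We fix an integer $l\geq s$ and use $\norm{g}_{H^s}\leq C\norm{g}_{\gL^2}^{1-s/l}\norm{g}_{H^l}^{s/l}$.

\begin{lemma}\label{lem:spikes}
There is a $C>0$ with the following property. For all $w\in F$ and $m\in\naturals$, and for all $\tau$ in a set of measure at least $3/4$, there is a $z\in H$ with $z=w$ on $Z_{m,\tau}$, $\norm{z}_2\leq\frac14\norm{w}_2$, and $\norm{z}_H\leq Cm^s\norm{w}_2$.
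\end{lemma}
\begin{proof}
Let $|X|$ be the volume of $X$ and $Q(\tau)^2:=|X|^{-1}m^{-d}\sum_{x\in Z_{m,\tau}}w(x)^2$. The integral of $Q^2$ over $[0,1)^d$ equals $\norm{w}_2^2$. Hence $Q(\tau)\leq2\norm{w}_2$ on a set of measure at least $3/4$. We fix a smooth $\psi$ with support in $(-\frac12,\frac12)^d$, $\psi(0)=1$, and $\norm{\psi}_{\gL^2(\reals^d)}\leq\frac18$, and define
\begin{align*}
	z:=\sum_{x\in Z_{m,\tau}}w(x)\,\psi\big(m(\,\cdot-x)\big).
\end{align*}
The summands have disjoint supports. This gives $z=w$ on $Z_{m,\tau}$, $\norm{z}_2\leq Q(\tau)/8$, and $\norm{z}_{H^k}\leq Cm^kQ(\tau)$ for $k=0$ and $k=l$.
\end{proof}

\begin{lemma}\label{lem:fooling}
Let $w\in\gL^2(\nu)$ with $\norm{w}_2=1$. Then there is a $C>0$ such that for all $n\in\naturals$ and all sets $Z$ of at most $n$ points, there is a $g\in H$ with $g|_Z=0$, $\ip{w}{g}\geq\frac34$, $\norm{g}_2\leq\frac54$, and $\norm{g}_H\leq Cn^{s/d}$.
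\end{lemma}
\begin{proof}
We fix a smooth and compactly supported $g_0$ with $\norm{g_0-w}_2\leq\frac18$. Let $\chi\geq0$ be smooth with support in $(-1,1)^d$ and $\sum_{k\in\integers^d}\chi(\,\cdot-k)=1$. For $m\in\naturals$, let $\chi_Z$ be the sum of those functions $\chi(m\cdot-k)$ that do not vanish identically on $Z$. Then $0\leq\chi_Z\leq1$ and $\chi_Z=1$ on $Z$, and the support of $\chi_Z$ in $X$ has volume at most $4^dnm^{-d}$. Hence $g:=(1-\chi_Z)g_0$ vanishes on $Z$, and $\norm{g-g_0}_2\leq\frac18$ for $m:=\lceil Cn^{1/d}\rceil$ with a sufficiently large $C$. This shows $\norm{g-w}_2\leq\frac14$. Finally, the derivatives of $g$ of order $k\leq l$ are bounded by $Cm^k$, so that $\norm{g}_H\leq Cm^s$.
\end{proof}

\end{document}
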